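# Harmonic Mean Iteratively Reweighted Least Squares without Smoothing and without Knowledge of the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) algorithms for low-rank matrix recovery use a smoothing parameter, and their superlinear convergence guarantees tie this parameter to the true rank. We ask whether the harmonic mean algorithm `HM-IRLS` of Kümmerle and Sigl needs either ingredient, and show that locally it needs neither. First, for every measurement operator and almost every matrix that it determines up to finitely many possibilities, the algorithm converges locally with order $2-p$. This holds with no smoothing at all, and also with any overestimate of the rank. For $p=0$ we obtain a quadratically convergent iteration with no parameters and no singular value decompositions. Secondly, for $0<p<1$ the convergence remains superlinear at the exceptional matrices, provided the measurements are injective on the tangent space, although the order can drop. For $p=1$ we determine the exact local contraction factor. Thirdly, this behavior characterizes the harmonic mean among all means, up to constant factors. It fails for one-sided, arithmetic and geometric mean weights.

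## 1 Introduction

Suppose that a matrix $X_0$ of size $d_1\times d_2$ and rank $r$ is to be recovered from $m$ linear measurements $Y=\Phi(X_0)$. IRLS algorithms [FRW11, MF12] do this by solving least squares problems whose weights are the powers $\sigma_i^{p-2}$ of the singular values of the current iterate. Kümmerle and Sigl [KS18] combined the column and row weights by their harmonic mean and proved local convergence of order $2-p$. Quadratic rates were later obtained with geometric mean weights [KMV21, KM23].

Since the weights blow up near low-rank matrices, all these algorithms smooth the singular values by a parameter $\epsilon$. The superlinear guarantees assume that $r$ is known, and that $\epsilon=\sigma_{r+1}(X)$ at an iterate $X$ close to $X_0$. Neither assumption is harmless. The rank is often unknown, and the usual update never increases $\epsilon$, so the parameter may already be too small when the iterates approach $X_0$. For one-sided weights, Krämer [Kr21] showed that too little smoothing can lead to a wrong limit.

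The harmonic mean has a property that the other customary means lack: it stays finite when one of its two arguments is infinite. This suggests the question of this paper. *Does `HM-IRLS` need its smoothing parameter and its rank estimate at all?*

### 1.1 Contribution of this paper

We prove that local convergence of order $2-p$ holds uniformly over all choices $0\le\epsilon\le\sigma_{r+1}(X)$, for every $\Phi$ and almost every $X_0$ that is an isolated rank-$r$ solution. No null space property, incoherence or randomness of $\Phi$ is assumed. The result covers matrix completion, and it holds down to $m=r(d_1+d_2-r)$ measurements, however much the rank is overestimated.

The simplest instance is $p=\epsilon=0$. The iteration then reads

$$
X^+=XX^*\Lambda+\Lambda X^*X,\qquad \text{with }\Lambda\in\operatorname{Ran}(\Phi^*)\text{ chosen so that }\Phi(X^+)=Y. \tag{1}
$$

It consists of one linear system, does not refer to a rank, and converges quadratically.

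The existing proofs compare the next iterate with $X_0$ in the weighted norm. Without smoothing, the weighted norm of $X_0$ can be infinite at iterates arbitrarily close to $X_0$. Our main step is to construct a substitute for $X_0$ by differentiating analytic families of feasible matrices.

We also treat noisy data, the exceptional matrices and the convex case $p=1$, and we determine exactly which means permit such a theory. The rates are local and refer to exact arithmetic. The neighborhood has inverse polynomial size for rank-one completion, but in general it is not explicit.

### 1.2 Outline

Section 2 fixes the notation and Section 3 describes the algorithm. The convergence results are stated and discussed in Section 4. Section 5 shows by examples that their restrictions are needed. Section 6 contains the proofs, and Appendix A lists the facts from real algebraic geometry that they use.

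## 2 Notation and background

### 2.1 General notation and problem setting

Matrices may be real or complex. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $d=\min(d_1,d_2)$, and we set $\sigma_i=0$ for $i>d$. The null space of $\Phi$ is $\mathcal N\neq\{0\}$. A matrix $X$ is *feasible* if $\Phi(X)=Y$.

For $1\le r<d$, let $\mathcal M_r$ be the manifold of rank-$r$ matrices, which has dimension $d_f=r(d_1+d_2-r)$. Let $X_0=U_0\Sigma_0V_0^*\in\mathcal M_r$ be a reduced singular value decomposition (SVD), and put $P_0=U_0U_0^*$ and $Q_0=V_0V_0^*$. The tangent space $T$ of $\mathcal M_r$ at $X_0$ is the kernel of

$$\Pi(H)=(I-P_0)H(I-Q_0).$$

We call $X_0$ *nondegenerate* if $\mathcal N\cap T=\{0\}$. Equivalently, there is $\mu\ge1$ with

$$\|H\|\le\mu\|\Pi(H)\|\qquad\text{for all }H\in\mathcal N. \tag{2}$$

This is a minimal assumption. The differential of $\Phi|_{\mathcal M_r}$ has constant rank off a proper algebraic subset. Hence either almost every $X_0$ is nondegenerate, or almost every $X_0$ lies in a continuum of rank-$r$ matrices with the same measurements. For matrix completion, the first alternative is generic finite completability [KTT15].

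### 2.2 Means of weights

A *mean* is a positively homogeneous function $M:(0,\infty)^2\to(0,\infty)$ that is nondecreasing in each argument and satisfies $M(1,1)=1$. We extend it to infinite arguments by monotone limits.

**Definition 1.** A mean is *bounded* if $M(1,\infty)$ and $M(\infty,1)$ are finite.

A mean is bounded exactly when it is within constant factors of the minimum, or equivalently of the harmonic mean. The geometric and arithmetic means are unbounded. So are the one-sided means $M(a,b)=a$ and $M(a,b)=b$.

Let $0\le p\le1$ and $\epsilon\ge0$. Let $X$ have singular values $\sigma_i$ and full bases of singular vectors $u_i,v_j$. For any matrix $Z$, put $Z_{ij}=u_i^*Zv_j$ and

$$
\|Z\|_W^2=\sum_{i,j}\omega_{ij}|Z_{ij}|^2,\qquad \omega_{ij}=M(w_i,w_j),\qquad w_i=(\sigma_i^2+\epsilon^2)^{\frac{p-2}2},
$$

with the convention $\infty\cdot0=0$. The matrices with $\|Z\|_W<\infty$ form a subspace that contains $X$ and carries an inner product $\langle\cdot,\cdot\rangle_W$. For a bounded mean there is a constant $K$ with

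$$
K^{-1}(\sigma_i+\sigma_j+\epsilon)^{p-2}\le\omega_{ij}\le K(\sigma_i+\sigma_j+\epsilon)^{p-2}. \tag{3}
$$

The convention of [KS18] for rectangular matrices, $w_i=\infty$ for $i>d$, also satisfies (3). Our convergence theorems for $p<1$ use nothing else about the weights.

## 3 Harmonic mean IRLS with arbitrary smoothing

One step of the algorithm maps $X$ to

$$X^+=\operatorname*{arg\,min}_{\Phi(Z)=\Phi(X)}\|Z\|_W^2. \tag{4}$$

The minimizer exists and is unique, also for $\epsilon=0$, because $\|X\|_W<\infty$. It satisfies

$$\langle X^+,H\rangle_W=0\qquad\text{for all }H\in\mathcal N\text{ with }\|H\|_W<\infty. \tag{5}$$

For the harmonic mean,

$$X^+=(XX^*+\epsilon^2I)^{1-p/2}\Lambda+\Lambda(X^*X+\epsilon^2I)^{1-p/2},$$

where $\Lambda\in\operatorname{Ran}(\Phi^*)$ is any solution of the linear system $\Phi(X^+)=\Phi(X)$. This gives (1).

> **Algorithm 1.**
> *Input:* $\Phi$, a feasible $X^{(0)}$, and $0\le p\le1$.
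> *For* $n=0,1,\dots$: choose $\epsilon^{(n)}\ge0$ and set $X^{(n+1)}=(X^{(n)})^+$.

We call the smoothing *admissible* if $\epsilon^{(n)}\le\sigma_{r+1}(X^{(n)})$ for all $n$. The choice $\epsilon^{(n)}=0$ is admissible. So is the rule of [KS18],

$$\epsilon^{(n)}=\min\big(\epsilon^{(n-1)},\sigma_{\tilde r+1}(X^{(n)})\big), \tag{6}$$

for every rank estimate $\tilde r\ge r$ and every history of the parameter.

**Example.** Let $X_0$ be the real $3\times3$ matrix of ones, observed off the diagonal. The feasible matrices are $X(x)=X_0+\operatorname{diag}(x)$. On the surface $1+\sum_i1/x_i=0$, which accumulates at $x=0$, the matrix $X(x)$ has rank two and null vector $u=(1/x_i)_i$. Take $\epsilon=0$, as (6) does for $\tilde r=2$.

For one-sided, arithmetic or geometric weights, $\|X(x')\|_W$ is finite only if $X(x')u=0$. This forces $x'=x$, so the whole surface consists of fixed points.

For the harmonic mean, the only restriction is

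$$u^*X(x')u=1+\sum_ix_i'/x_i^2=0.$$

This plane misses $X_0$, so $\|X_0\|_W=\infty$. However, it contains the point $x'=(-x_1^2,0,0)$, which is quadratically close to $X_0$. We will show that such a point is available in general.

## 4 Convergence results

### 4.1 Convergence of order $2-p$ for almost every matrix

**Theorem 2.** For every linear map $\Phi$ and every $1\le r<d$, there is a semialgebraic set $\mathcal E\subset\mathcal M_r$ of lower dimension with the following property. Let $X_0\in\mathcal M_r\setminus\mathcal E$ be nondegenerate, let $0\le p<1$, and let the mean be bounded. Then there are $C,\rho>0$ such that the following hold whenever $\tau:=\|X-X_0\|+\epsilon\le\rho$.

(i) If $\Phi(X)=\Phi(X_0)$, then

$$\|X^+-X_0\|\le C\tau^{2-p}.$$

In particular, from every feasible start close enough to $X_0$ and for every admissible smoothing, Algorithm 1 converges to $X_0$, and

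$$\|X^{(n+1)}-X_0\|\le4C\|X^{(n)}-X_0\|^{2-p}.$$

(ii) If $\Phi(X)=\Phi(X_0+\Delta)$ with $0<\|\Delta\|\le\epsilon$, then

$$\|X^+-X_0\|\le C\tau^{2-p}+C\|\Delta\|(\tau/\epsilon)^{1-p/2}.$$

For $p>0$, a sufficiently small constant $\epsilon\ge\|\Delta\|$ and a start close enough to $X_0$, it follows that

$$\limsup_n\|X^{(n)}-X_0\|\le C'(\epsilon^{2-p}+\|\Delta\|).$$

Thus a constant smoothing at the noise level suffices for noisy data, again without a rank estimate.

**Corollary 3.** The conclusions of Theorem 2 hold in each of the following cases.

(a) The matrix $X_0\in\mathcal M_r$ is arbitrary and $\Phi$ consists of $m\ge d_f$ Gaussian measurements, with probability one.

(b) The map $\Phi$ samples a pattern that is generically finitely completable in rank $r$, for almost every $X_0$.

(c) The matrix $X_0$ has rank one and no zero entry, and $\Phi$ samples the edges of a connected bipartite graph on all rows and columns.

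In case (c), with the harmonic mean and $\|X_0\|=1$, the constants $C$ and $1/\rho$ are bounded by a fixed polynomial in $d_1$, $d_2$ and $1/\nu$. Here $\nu$ is the least modulus of an entry of $X_0$.

Case (c) includes the example above and the $4\times4$ example of [KS18].

### 4.2 Convergence at every nondegenerate matrix

**Theorem 4.** Let $X_0$ be any nondegenerate matrix, let $0<p<1$, and let the mean be bounded. There are $\alpha,C,\rho>0$ such that

$$\|X^+-X_0\|\le C(\|X-X_0\|+\epsilon)^{1+\alpha}$$

whenever $\Phi(X)=\Phi(X_0)$ and $\|X-X_0\|+\epsilon\le\rho$. Hence Algorithm 1 converges locally superlinearly for every admissible smoothing.

This matters when the constraints impose a structure, such as Hankel form, so that $X_0$ cannot be generic.

For $p=1$ we equip $\mathcal N$ with the norm $|H|=\|\Pi(H)\|_*$ and put

$$\gamma=\max_{H\in\mathcal N\setminus\{0\}}\frac{|\langle U_0V_0^*,H\rangle|}{|H|}.$$

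**Theorem 5.** Let $X_0$ be nondegenerate. For the harmonic mean with $p=1$ and $\epsilon=0$,

$$\limsup_{X\to X_0,\ \Phi(X)=\Phi(X_0)}\frac{|X^+-X_0|}{|X-X_0|}=\gamma.$$

The directional derivative of the nuclear norm at $X_0$ is $\operatorname{Re}\langle U_0V_0^*,H\rangle+|H|$. So $\gamma<1$ holds exactly when $X_0$ is a sharp minimizer of the nuclear norm under the constraint, and convexity gives

$$\|X_0+H\|_*\ge\|X_0\|_*+(1-\gamma)|H|\qquad(H\in\mathcal N). \tag{7}$$

In that case, (1) can be attached to any convergent solver to obtain a global method.

**Corollary 6.** Let $X_0\notin\mathcal E$ be nondegenerate with $\gamma<1$, and let $Z^{(n)}$ be a feasible minimizing sequence for the nuclear norm. Apply (1) to $X^{(n)}$, and let $X^{(n+1)}$ be whichever of the result and $Z^{(n+1)}$ has the smaller nuclear norm. Then $X^{(n)}$ converges to $X_0$ from every feasible start, and the convergence is eventually quadratic.

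### 4.3 Necessity of a bounded mean

By transposition, it suffices to treat means with $M(\infty,1)=\infty$.

**Theorem 7.** Let $M(\infty,1)=\infty$, $0\le p\le1$ and $r\le\tilde r<d$. Suppose that some $\tilde r$-dimensional subspace $\mathcal U\supset\operatorname{Ran}(X_0)$ satisfies

$$\Phi(\{Z:\operatorname{Ran}(Z)\subset\mathcal U\})=\operatorname{Ran}(\Phi). \tag{8}$$

Then there is $c>0$ such that every neighborhood of $X_0$ contains a feasible $\bar X\ne X_0$ with the following properties.

(i) From $X^{(0)}=\bar X$ and without smoothing, $\|X^{(n)}-X_0\|\ge c\|\bar X-X_0\|$ for all $n$.

(ii) For each $n_0$, the same bound holds for $n\le n_0$, for all feasible starts in a neighborhood of $\bar X$ and all smoothing parameters $\epsilon^{(n)}\le\sigma_{\tilde r+1}(X^{(0)})$. This includes the rule (6).

Condition (8) holds almost surely for Gaussian $\Phi$ with $m\le\tilde rd_2$. For matrix completion, it holds for almost every $X_0$ if no column has more than $\tilde r$ observed entries. Indeed, a generic $\mathcal U$ projects onto every set of $\tilde r$ coordinates. Together, Theorems 2 and 7 show that the conclusion of Theorem 2(i) holds for a mean if and only if the mean is bounded.

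### 4.4 Discussion and comparison with existing algorithms

The closest result is [KS18, Theorem 11]. It assumes the exact rank, the equality $\epsilon=\sigma_{r+1}(X)$ at a nearby iterate, and a null space property that excludes matrix completion. The theorem of [KMV21] covers random sampling of incoherent matrices, but keeps the first two assumptions. Theorem 2 removes all three. In exchange, it gives up the explicit neighborhoods of those results, and Section 5 shows that neighborhoods of that form are impossible here.

Luo and Zhang [LZ24] prove quadratic convergence of a Riemannian Gauss–Newton method with an overestimated rank $\tilde r$. They need a restricted isometry property of order proportional to $\tilde r$, and hence $m\gtrsim\tilde r(d_1+d_2)$. In Theorem 2, overestimation costs no measurements.

For $p=1$, Kümmerle, Masak and Stöger [KMS26] study convergence rates of smoothed IRLS, and show that the harmonic mean is the smallest power mean that majorizes the smoothed nuclear norm. Our characterization is of a different kind, and we use no majorization or descent property.

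For sparse vectors, unsmoothed IRLS is the FOCUSS algorithm, whose local superlinear convergence is classical [GR97]. There the weights act in a fixed basis. The difficulty for matrices is that the singular vectors still have to rotate while some weights are infinite.

## 5 Limits of the results

In the following examples the matrices are real, the mean is harmonic, $\epsilon=0$, and $X_0=e_1e_1^*$ is nondegenerate. We use one observation repeatedly: if $X$ is square of corank one, then $\|Z\|_W<\infty$ exactly when the derivative of $\det$ at $X$ vanishes on $Z$.

**The exceptional set is needed.** Let the feasible matrices be

$$X(s)=X_0+sH=\begin{pmatrix}1&s\\ s&0\end{pmatrix}\oplus sI_k,$$

where $\oplus$ denotes a block diagonal matrix. Since $H$ is orthogonal, the null space property of [KS18] holds with an arbitrarily small constant for large $k$. For small $s>0$, the singular values are $1+O(s^2)$, then $s$ repeated $k$ times, and $s^2+O(s^4)$. Hence

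$$\langle X,H\rangle_W=ks^{p-1}+2s^{2p-1}+O(s),\qquad \|H\|_W^2=ks^{p-2}+4s^{2p-2}+O(1).$$

For $p<1$, the next iterate is $X(s^+)$ with

$$s^+=s-\frac{\langle X,H\rangle_W}{\|H\|_W^2}=\frac{2s^{1+p}}{k+4s^p}\,(1+o(1)).$$

The order is $1+p$, which is less than $2-p$ for $p<1/2$. For $p=0$ the convergence is linear, so Theorem 4 does not extend to $p=0$.

**The radius is not controlled by null space constants.** Replace the zero entry in the first block by $s_0s$. The determinant $s^{k+1}(s_0-s)$ has a simple zero at $s_0\neq0$, so $X(s_0)$ is a fixed point. It tends to $X_0$ as $s_0\to0$, while $H$ tends to an orthogonal matrix.

**The exponent in Theorem 4 depends on the problem.** Let $S$ be the upper shift matrix of size $k\ge2$, and let the feasible matrices be

$$X(x,y)=\begin{pmatrix}1&xe_1^*\\ xe_k&yI_k-xS\end{pmatrix},\qquad\det X(x,y)=y^k-x^{k+1}.$$

From $(x,y)=(s^k,s^{k+1})$, the next iterate lies on the tangent line of this cusp. The distance of that line from the origin is asymptotic to $s^{k+1}/k$. Therefore $\alpha\le1/k$.

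**Noise requires some smoothing.** Observe a $3\times3$ matrix except for its central entry $s$. Perturb the data so that the feasible matrices become

$$1\oplus\begin{pmatrix}s&\delta\\ \delta&\delta^2/s_0\end{pmatrix}.$$

Then $s=s_0$ is a fixed point, however small $\delta\neq0$ is.

## 6 Theoretical analysis

Throughout, $\eta=X-X_0$, $t=\|\eta\|$ and $\tau=t+\epsilon$. Constants $C$ may depend on $\Phi$, $X_0$, $p$ and the mean, but not on $X$ or $\epsilon$.

Let $P$ and $Q$ project onto the first $r$ left and right singular vectors of $X$, and put $Z^\perp=(I-P)Z(I-Q)$. This matrix has the coordinates $Z_{ij}$ with $i,j>r$. We have $\sigma_i\le t$ for $i>r$.

### 6.1 A comparison estimate

Let $\sigma=\sigma_r(X_0)$, let $J$ be the Moore–Penrose inverse of $X_0$, and assume $t\le\sigma/(8\mu)$. The matrices $(I-P)X_0$ and $X_0(I-Q)$ have operator norm at most $2t$. Hence $P-P_0$ and $Q-Q_0$ have operator norm at most $2t/\sigma$. With (2) and $X_0=X_0JX_0$, this yields

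$$\|H\|\le2\mu\|H^\perp\|\quad(H\in\mathcal N),\qquad\|X_0^\perp\|\le Ct^2. \tag{9}$$

The next lemma is the orthogonality argument of [DDFG10, KS18], with $X_0$ replaced by an arbitrary comparison matrix.

**Lemma 8.** Assume (3). If $\Phi(Z)=\Phi(X)$, $\|Z\|\le2\|X_0\|$ and $\|Z\|_W<\infty$, then

$$\|X^+-Z\|\le C\tau^{2-p}+C\tau^{1-p/2}\|Z^\perp\|_W.$$

*Proof.* Let $H=X^+-Z\in\mathcal N$. The weights with $\min(i,j)\le r$ are bounded, since $\sigma_r\ge\sigma/2$. So (5) gives

$$\|H\|_W^2=-\langle Z,H\rangle_W\le C\|H\|+\|Z^\perp\|_W\|H\|_W.$$

The other weights are at least $K^{-1}(2\tau)^{p-2}$, so (9) gives $\|H\|\le C\tau^{1-p/2}\|H\|_W$. Inserting this above yields $\|H\|_W\le C\tau^{1-p/2}+\|Z^\perp\|_W$. Applying it once more proves the claim. ∎

We therefore need a feasible $Z$ close to $X_0$ with small $\|Z^\perp\|_W$. The useful candidates have the form $AX+XB$, because

$$|(AX+XB)_{ij}|\le\|A\|\sigma_j+\|B\|\sigma_i. \tag{10}$$

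By (3), this decay compensates the weights of a bounded mean, however widely the singular values are spread.

### 6.2 Derivatives of analytic families

**Lemma 9.** Let $X(x,s)$ be a real-analytic family of matrices on $O\times(-s_0,s_0)$, where $O\subset\mathbb R^N$ is nonempty and open. The case $N=0$ is allowed. Near some point $(x_*,0)$, each of the derivatives

$$\partial X/\partial x_1,\ \dots,\ \partial X/\partial x_N,\qquad s\,\partial X/\partial s$$

has the form $AX+XB$ with analytic matrices $A(x,s)$ and $B(x,s)$.

*Proof.* We construct a Smith normal form with parameters. Take $O$ connected. If $X\not\equiv0$, let $s^k$ be the highest power of $s$ that divides all entries. Near a suitable point of $O\times\{0\}$, one entry is $s^k$ times a nonvanishing function, and so it divides all the others. Move it to the first position and clear its row and column by analytic elementary operations.

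Repeat this on the remaining block, passing each time to a smaller open set that meets $s=0$. We obtain

$$X=F(x,s)D(s)G(x,s),$$

where $F$ and $G$ are analytic and invertible, and $D$ is diagonal with entries $s^{k_i}$ or $0$.

Let $\partial$ be one of the listed derivations. Then $\partial D=\Gamma D$ for a constant diagonal matrix $\Gamma$, and

$$\partial X=\big((\partial F)F^{-1}+F\Gamma F^{-1}\big)X+X\big(G^{-1}\partial G\big).\qquad∎$$

**Definition 10.** The matrix $X_0\in\mathcal M_r$ is *regular* if there are $L,\rho_0>0$ with the following property. For all $\eta\in\mathcal N$ with $\|\eta\|\le\rho_0$ and all $E\in T$, there are $\xi\in\mathcal N$ and matrices $A,B$ such that, with $X=X_0+\eta$,

$$E+\xi=AX+XB,\qquad\|A\|+\|B\|\le L\|E\|,\qquad\|\xi\|\le L\|\eta\|\|E\|. \tag{11}$$

We define $\mathcal E$ as the set of matrices in $\mathcal M_r$ that are not regular.

This condition is modeled on Verdier's regularity condition for stratifications [Ve76]. The next proof follows the classical pattern by which such conditions are shown to be generic.

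**Proposition 11.** For every $\Phi$, the set $\mathcal E$ is semialgebraic and has lower dimension than $\mathcal M_r$.

*Proof.* We have $X_0\in\mathcal E$ exactly when, for each $s\in(0,1)$, there is $\eta\in\mathcal N$ with $\|\eta\|\le s$ such that (11) with $L=1/s$ has no solution for some $E\in T$. By fact (S1) of the appendix, $\mathcal E$ is semialgebraic.

Suppose that $\mathcal E$ contains a nonempty open subset $O$ of $\mathcal M_r$. A rational chart, given by an invertible $r\times r$ minor, lets us regard $O$ as an open semialgebraic subset of $\mathbb R^N$. By (S2), we can choose the above $\eta$ as a semialgebraic function of $(X_0,s)$.

By (S4), after shrinking $O$ and replacing $s$ by a power $s^\ell$, the function $\eta(X_0,s)$ is analytic across $s=0$. For small $s>0$, (11) still fails with $L=s^{-\ell}$.

Unless $\eta\equiv0$, write $\eta=s^k\hat\eta$ with $\hat\eta(\cdot,0)\not\equiv0$, and shrink the domain so that $\hat\eta$ does not vanish. Let $\partial_E$ denote differentiation with respect to $X_0$ along a tangent vector $E$. In either case we have, locally,

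$$\partial_E\eta\in\mathcal N,\qquad\|\partial_E\eta\|\le C\|\eta\|\|E\|.$$

Apply Lemma 9 to $X=X_0+\eta(X_0,s)$. At some $X_0\in O$ it gives, for all small $s$ and all $E\in T$,

$$E+\partial_E\eta=\partial_EX=AX+XB,\qquad\|A\|+\|B\|\le C\|E\|.$$

So (11) holds with $\xi=\partial_E\eta$ and a constant independent of $s$. This is a contradiction. Hence $\mathcal E$ has empty interior, and therefore lower dimension. ∎

### 6.3 Convergence of order $2-p$

**Lemma 12.** Let $X_0$ be regular, $\Phi(X)=\Phi(X_0)$ and $t\le\rho_0$. There is a matrix $Z$ with $\Phi(Z)=\Phi(X_0)$ and

$$\|Z-X_0\|\le Lt^2,\qquad Z=XJX+AX+XB,\qquad\|A\|+\|B\|\le(L+1/\sigma)\,t.$$

*Proof.* Since $X_0J=P_0$, we have the identity

$$XJX=X_0+P_0\eta+\eta JX.$$

The matrix $E=P_0\eta$ lies in $T$ and has norm at most $t$. By (11), $P_0\eta=A'X+XB'-\xi$ with $\xi\in\mathcal N$, $\|\xi\|\le Lt^2$ and $\|A'\|+\|B'\|\le Lt$. Then

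$$Z=X_0-\xi=XJX-(A'+\eta J)X-XB'$$

has the required properties. ∎

*Proof of Theorem 2.* We treat both parts together. In part (i), put $\Delta=0$ and omit the terms that contain it.

The matrix $X-\Delta$ has the same measurements as $X_0$ and lies within distance $\tau$ of it. Apply Lemma 12 to $X-\Delta$ and add $\Delta$ to the result. This gives $Z$ with $\Phi(Z)=\Phi(X)$ and

$$\|Z-X_0\|\le L\tau^2+\|\Delta\|,\qquad Z=XJX+AX+XB+R,$$

where $\|A\|+\|B\|\le C\tau$ and $\|R\|\le C\|\Delta\|$.

We have $|(XJX)_{ij}|\le\sigma_i\sigma_j/\sigma$. Together with (10), this gives

$$|Z_{ij}|\le C\tau(\sigma_i+\sigma_j)+C\|\Delta\|\qquad(i,j>r).$$

Since $p\ge0$, it follows from (3) that

$$\|Z^\perp\|_W\le C\tau^{1+p/2}+C\|\Delta\|\epsilon^{p/2-1}.$$

Lemma 8 and the triangle inequality now yield both one-step estimates.

Admissible smoothing gives $\tau\le2t$. The rest of (i) follows by induction once $2t\le\rho$ and $4Ct^{1-p}\le1/2$.

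For constant $\epsilon\ge\|\Delta\|$ and $p>0$, Young's inequality shows that for small $\tau$ the next value satisfies

$$\tau^+\le\epsilon+C\tau^{2-p}+C\epsilon^{p/2}\tau^{1-p/2}\le\tau/2+C''\epsilon.$$

So for small $\epsilon$ the iterates stay in the neighborhood, and $\limsup\tau\le2C''\epsilon$. Inserting this into the one-step estimate proves (ii). ∎

For $\sigma=1$, all constants in the one-step estimates arise by sums and products from $d_1$, $d_2$, $\|X_0\|$, $\mu$, $K$, $L$ and $1/\rho_0$. Thus $C$ and $1/\rho$ are polynomially bounded in these quantities.

*Proof of Corollary 3.* (a) Nondegeneracy holds almost surely because $m\ge\dim T$. By Proposition 11 and Fubini's theorem, some matrix in $\mathcal M_r$ is regular for almost every $\Phi$. Regularity is preserved under $(X_0,\mathcal N)\mapsto(FX_0G,F\mathcal NG)$ for invertible $F,G$. This action is transitive on $\mathcal M_r$ and preserves null sets of operators, so the same holds for every $X_0$.

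(b) This follows from Theorem 2 and Section 2.1.

(c) Write $X_0=uv^*$ with unit vectors $u,v$, whose entries have modulus at least $\nu$. Every $E\in T$ equals $yv^*+uz^*$ with $\|y\|,\|z\|\le\|E\|$. Hence $E=AX_0+X_0B$ with diagonal matrices $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$ of norm at most $\|E\|/\nu$.

The matrix $\xi=A\eta+\eta B$ vanishes wherever $\eta$ does. So (11) holds with $L=2/\nu$ and any $\rho_0$.

The entry of $E$ in position $(i,j)$ is $a_i+b_j$ times that of $X_0$. By connectedness, $a_i+b_j$ is an alternating sum of at most $d_1+d_2$ such sums at observed positions. Therefore $\|E\|\le(d_1+d_2)\|\Phi(E)\|/\nu$. Applied to $E=H-\Pi(H)$ with $H\in\mathcal N$, this gives (2) with $\mu=1+(d_1+d_2)/\nu$. ∎

*Proof of Corollary 6.* Since $\|X^{(n)}\|_*\le\|Z^{(n)}\|_*$ for $n\ge1$, inequality (7) gives $X^{(n)}\to X_0$. For large $n$, (7) and Theorem 2 yield

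$$\|X^{(n+1)}-X_0\|\le C\big(\|(X^{(n)})^+\|_*-\|X_0\|_*\big)\le C\|X^{(n)}-X_0\|^2.\qquad∎$$

### 6.4 Convergence without regularity

At an exceptional matrix we cannot vary $X_0$. Instead we differentiate along arcs that end at $X_0$.

**Lemma 13.** Let $X_0$ be nondegenerate, let $0<p\le1$, and assume (3). There is $\beta>0$ such that for every feasible $X$ near $X_0$ there is a feasible $Z$ with

$$\|Z-X_0\|\le Ct^{1+\beta},\qquad\|Z^\perp\|_W\le Ct^{p/2+\beta}\quad\text{for all }\epsilon\ge0.$$

*Proof.* Fix a rational number $q\in(0,p]$. For feasible $X\ne X_0$ near $X_0$, put

$$e(X)=\min_{Z\text{ feasible}}\Big\{t^{-2}\|Z-X_0\|^2+t^{-q}\sum_{i,j>r}(\sigma_i+\sigma_j)^{q-2}|Z_{ij}|^2\Big\}.$$

This does not depend on the choice of SVD. It is semialgebraic by (S1), and the choice $Z=X$ shows that it is bounded.

We claim that $e(X)\to0$ as $X\to X_0$. Otherwise (S3) gives a feasible analytic arc $X(s)$ with $X(0)=X_0$ and $e(X(s))\ge c>0$ for $s>0$. Write

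$$X(s)=X_0+s^kH+O(s^{k+1}),\qquad H\ne0,$$

and consider the feasible matrix

$$Z=X-\frac sk\frac{dX}{ds}.$$

The terms of order $s^k$ cancel, so $\|Z-X_0\|=o(t)$. By (9), $|Z_{ij}|=o(t)$ for $i,j>r$. By Lemma 9 and (10), we also have $|Z_{ij}|\le C(\sigma_i+\sigma_j)$ along the arc. Consequently,

$$(\sigma_i+\sigma_j)^{q-2}|Z_{ij}|^2\le C|Z_{ij}|^q=o(t^q)\qquad(i,j>r).$$

Thus $e(X(s))\to0$, a contradiction.

The supremum of $e$ over $\|X-X_0\|=t$ is therefore a semialgebraic function of $t$ that tends to zero. By (S4), it is at most $Ct^{2\beta}$ for some $\beta>0$. Finally, (3) gives

$$\omega_{ij}\le K(2t)^{p-q}(\sigma_i+\sigma_j)^{q-2}\qquad(i,j>r),$$

so the minimizer in the definition of $e(X)$ has both properties. ∎

*Proof of Theorem 4.* Lemmas 8 and 13 give the estimate with $\alpha=\min(\beta,1-p)$. ∎

*Proof of Theorem 5.* Now $\omega_{ij}=2/(\sigma_i+\sigma_j)$. Put $\theta=\sum_{i>r}\sigma_i$. As $X\to X_0$, we have $\|H^\perp\|_*=(1+o(1))|H|$ uniformly on $\mathcal N$. By (9), $\theta=(1+o(1))|\eta|$, which is comparable to $t$.

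If $G$ has operator norm at most one, its rows and columns have norm at most one. The Cauchy–Schwarz inequality then gives

$$|\langle G,H^\perp\rangle|\le\Big(\sum_{i,j>r}\frac{\sigma_i+\sigma_j}2|G_{ij}|^2\Big)^{1/2}\|H\|_W\le\sqrt\theta\,\|H\|_W.$$

By duality,

$$|H|\le(1+o(1))\sqrt\theta\,\|H\|_W\qquad(H\in\mathcal N). \tag{12}$$

Take $Z$ from Lemma 13. For $\min(i,j)\le r$ we have $\omega_{ij}Z_{ij}=\delta_{ij}+O(t)$. Moreover, $\sum_{i\le r}u_iv_i^*\to U_0V_0^*$. So for $H\in\mathcal N$ with $\|H\|_W<\infty$,

$$\langle Z,H\rangle_W=\langle U_0V_0^*,H\rangle+o(1)|H|+o(\sqrt\theta)\|H\|_W. \tag{13}$$

Let $H=X^+-Z$. By (5), (12) and (13), $\|H\|_W\le(\gamma+o(1))\sqrt\theta$, and hence $|H|\le(\gamma+o(1))\theta$. Since $|Z-X_0|=o(\theta)$, this proves the upper bound.

For the lower bound, let $\eta$ tend to zero along a direction that attains $\gamma$, and put $\Xi=X-Z\in\mathcal N$. Then

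$$\Xi=\eta+o(t),\qquad\|\Xi-X^\perp\|_W=o(\sqrt\theta),\qquad\|X^\perp\|_W=\sqrt\theta.$$

By (5) and (13),

$$|\langle H,\Xi\rangle_W|=|\langle Z,\Xi\rangle_W|=(\gamma+o(1))\theta.$$

On the other hand,

$$|\langle H,\Xi\rangle_W|\le\sum_{r<i\le d}|H_{ii}|+o(\theta)\le\|H^\perp\|_*+o(\theta).$$

Therefore $|H|\ge(\gamma-o(1))\theta$. ∎

### 6.5 Unbounded means

*Proof of Theorem 7.* Choose unit vectors $a\in\operatorname{Ran}(X_0)$ and $b\perp\mathcal U$, and let $R_s$ be the rotation by a small angle $s>0$ in their span. Condition (8) persists for $R_s\mathcal U$, with a uniformly bounded right inverse. So we can correct $R_sX_0$ by $O(s)$ to a feasible matrix $\bar X$ with range in $R_s\mathcal U$.

Then $\operatorname{rank}\bar X\le\tilde r$ and $\|\bar X-X_0\|=O(s)$. The unit vector $u=R_sb$ satisfies

$$u^*\bar X=0,\qquad\|u^*X_0\|=\sin(s)\,\|a^*X_0\|\ge2c\|\bar X-X_0\| \tag{14}$$

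for some $c>0$ independent of $s$.

(i) Let $\epsilon=0$ and $u^*X=0$. Then $u$ is a combination of vectors $u_i$ with $\sigma_i=0$. All weights in these rows are infinite, so $u^*X^+=0$. Induction and (14) give the claim.

(ii) Let the start tend to $\bar X$. Then all smoothing parameters tend to zero. By (14) and induction on $n$, it suffices to prove the following: if $X$ stays bounded, $u^*X\to0$ and $\epsilon\to0$, then $X^+$ stays bounded and $u^*X^+\to0$.

We have

$$\|X^+\|_W^2\le\|X\|_W^2\le\sum_{\sigma_i>0}\sigma_i^p\le C.$$

All $w_j$, and hence all weights, are at least some $c'>0$. So $X^+$ is bounded.

Fix $\lambda>0$ and expand $u$ in the basis $u_i$. For $\sigma_i>\lambda$, the coefficients satisfy $|u^*u_i|\le\|u^*X\|/\lambda\to0$. For $\sigma_i\le\lambda$ and $\epsilon\le\lambda$, the rows satisfy

$$\|u_i^*X^+\|^2\le\frac{C}{M\big((2\lambda^2)^{(p-2)/2},\,c'\big)}.$$

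The right side tends to zero with $\lambda$, because $M(\infty,1)=\infty$. Hence $u^*X^+\to0$. ∎

## Appendix A. Semialgebraic sets

A set is semialgebraic if it is a finite Boolean combination of sets given by real polynomial equations and inequalities. A map is semialgebraic if its graph is. Complex entries are treated as pairs of real numbers. We use four standard facts.

**(S1)** Sets defined from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic. A semialgebraic subset of $\mathbb R^N$ with empty interior has dimension less than $N$, and hence measure zero [BCR98, Chapter 2].

**(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection [vdD98, Chapter 6].

**(S3)** If $x$ lies in the closure of a semialgebraic set $S$, there is a real-analytic arc $g$ with $g(0)=x$ and $g(s)\in S$ for small $s>0$ [BCR98, Proposition 8.1.13].

**(S4)** Let $O\subset\mathbb R^N$ be nonempty, open and semialgebraic, and let $f$ be a bounded semialgebraic map on $O\times(0,1)$. There are a nonempty open $O'\subset O$, an integer $\ell\ge1$ and $s_0>0$ such that $f(x,s^\ell)$ extends analytically from $O'\times(0,s_0)$ to $O'\times(-s_0,s_0)$. This is Puiseux's theorem with parameters [Pa84]. For $N=0$, it shows that a semialgebraic function tending to zero at $0$ is bounded by a positive power of $s$.
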